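# CONVOLUTIONAL ALISTA: LOCAL WEIGHTS ARE NOT AS GOOD AS GLOBAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Analytic LISTA (ALISTA) computes its weights from the dictionary by coherence minimization. In its convolutional version, the weight kernels have the same size as the dictionary filters. We ask how wide these kernels must be to retain the sparsity guarantee of fully connected weights. For images, no width is enough for all dictionaries: with $D\times D$ filters, kernels of any prescribed width lose a worst-case factor $\Theta(D)$, the largest possible order. The obstruction applies to every decoder with a bounded receptive field, however it is trained. For one-dimensional signals, the worst-case loss tends to exactly $2$ as the width grows, and width $e^{\Theta(D)}$ is necessary and sufficient for any constant loss above $2$. In contrast, polynomial width always suffices for the Frobenius surrogate that is minimized in practice.

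## 1 INTRODUCTION

In convolutional sparse coding, we recover a sparse code $\mathbf x^*=(\mathbf x^*_1,\dots,\mathbf x^*_M)$ from

$$\mathbf b=\sum_{m=1}^M\mathbf d_m*\mathbf x_m^*=\mathbf D\mathbf x^*.\tag{1}$$

We work on $\mathbb Z^p$, with $p=1$ for signals and $p=2$ for images. Let

$$Q_r=\{-r,\dots,D-1+r\}^p,\qquad Q_\infty=\mathbb Z^p .$$

The filters $\mathbf d_m$ are real, have unit $\ell_2$ norm and are supported on $Q_0$. Throughout, $M,D\ge2$.

Learned ISTA (LISTA) solves sparse coding problems by a trained thresholding network (Gregor & LeCun, 2010; Sreter & Giryes, 2018). Liu et al. (2019) proposed ALISTA:

$$\mathbf x^{(k+1)}=\eta_{\theta^{(k)}}\Big(\mathbf x^{(k)}-\gamma^{(k)}\mathbf W^T(\mathbf D\mathbf x^{(k)}-\mathbf b)\Big),\qquad\mathbf x^{(0)}=\mathbf 0,\tag{2}$$

where $\eta_\theta$ is soft thresholding and only the scalars are trained. Their theory chooses $\mathbf W$ so that $\mathbf W^T\mathbf D$ has unit diagonal and its largest off-diagonal magnitude is minimal. The minimum is the *generalized mutual coherence* $\tilde\mu(\mathbf D)$. With suitable scalars, (2) converges linearly on bounded $s$-sparse codes whenever

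$$s<(1+1/\tilde\mu)/2.\tag{3}$$

For model (1), they take $(\mathbf W^T\mathbf b)_m(t)=\langle\mathbf w_m(\cdot-t),\mathbf b\rangle$ with kernels $\mathbf w_m$ supported on $Q_0$, and minimize the surrogate $\|\mathbf W^T\mathbf D\|_F^2$. Their Theorem 3 reduces this problem, for arbitrarily large images, to a torus of side $2D-1$. However, $\tilde\mu$ is a minimum over *all* matrices. This raises the question of what the support restriction costs, and how far it must be relaxed to recover (3).

### 1.1 RELATED WORK

Incoherent weights appear as sensing dictionaries in (Schnass & Vandergheynst, 2008), and Chen et al. (2018) used $\tilde\mu$ to prove linear convergence of LISTA. Papyan et al. (2017) developed local guarantees for (1) when the ordinary mutual coherence is small. That setting corresponds to $\mathbf W=\mathbf D$, which is automatically local. Finite inverses of a single filter have a long history, from the least-squares analysis of Claerbout & Robinson (1964) to the bounds of Sun & Donoho (2021) in terms of the filter's roots. We know of no earlier comparison of local and global coherence that is uniform over dictionaries.

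Our proofs borrow several ideas. The rank lemma follows Welch (1974) and the entrywise-power argument of Alon (2009). Damped random power sums were used by Bourgain (in Gluskin et al., 1994) to bound from below the $\ell_1$ norm of a power series with prescribed zeros. Szehr & Zarouf (2017) used the decay of the Fourier coefficients of powers of a Möbius map for the same problem. These last two works concern one variable and impose no locality constraint.

### 1.2 MOTIVATION AND CONTRIBUTIONS

Kernel width is part of the architecture, so one would like to choose it from the size of the dictionary alone. We determine when this is possible (Table 1). The answer depends on the dimension because an interval has a boundary of fixed size, while the boundary of a square grows with the square.

Table 1: Summary: the kernel width that suffices for every dictionary.

| Frobenius surrogate, loss $1+\epsilon$ | Signals, constant loss $>2$ | Signals, loss $<2$ | Images, loss $o(D)$ |
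|---|---|---|---|
| $O(MD^{p+1}/\epsilon)$ | $e^{\Theta(D)}$ | none | none |

All proofs are in the appendix. The letters $c,C$ denote positive constants, which are absolute unless a dependence is shown.

## 2 ANALYTIC WEIGHTS WITH A MARGIN

**Definition 1.** *Kernels $\mathbf w_1,\dots,\mathbf w_M$ are admissible if $\langle\mathbf w_m,\mathbf d_m\rangle=1$ for all $m$. They have margin $r$ if they are supported on $Q_r$. Their coherence is the maximum of $|\langle\mathbf w_m,\mathbf d_{m'}(\cdot-t)\rangle|$ over all $m$ and all $(m',t)\ne(m,0)$. Let $\mu_r$ be the least coherence of admissible kernels of margin $r$, and set*

$$\mu_\infty=\lim_{r\to\infty}\mu_r,\qquad s_r=(1+1/\mu_r)/2\quad(0\le r\le\infty).$$

Thus $s_r$ is the sparsity limit (3) for kernels of width $D+2r$. The architecture of Liu et al. (2019) has $r=0$.

A *decoder of margin $r$* is any map $\Delta$ from observations to codes such that $\Delta(\mathbf b)_m(t)$ depends only on the restriction of $\mathbf b$ to $t+Q_r$. Every $K$-layer convolutional LISTA with kernels of margin $r_0$ is a decoder of margin $K(r_0+D)$. We call a code $\mathbf y$ *pinned* if $\mathbf y_m(0)=1$ for some $m$. We write $\mathbf e_m$ for the unit spike at the origin of channel $m$.

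**Proposition 1** (Meaning of $s_r$). *For every dictionary:*

1. *$1\le s_0\le s_1\le\dots\le s_\infty\le CD^{p/2}$.*
2. *For $0\le r\le\infty$,*
$$2s_r=\min\{\|\mathbf y\|_1:\ \mathbf y\text{ is pinned},\ \mathbf D\mathbf y=0\text{ on }Q_r\}.\tag{4}$$
3. *If $\mathbf D^N_{\rm cir}$ is the circular dictionary on the torus of side $N$, then $\tilde\mu(\mathbf D_{\rm cir}^N)\to\mu_\infty$ as $N\to\infty$.*
4. *Over all decoders of finite margin $r$,*
$$\min_\Delta\ \sup_{\|\mathbf x\|_1\le1}\|\Delta(\mathbf D\mathbf x)-\mathbf x\|_\infty=\frac1{2s_r},\tag{5}$$
*and a linear decoder attains the minimum.*

By Conclusion 3, $s_\infty$ is the guarantee of fully connected ALISTA on large inputs. Weight sharing therefore costs nothing, and the *loss* $s_\infty/s_r$ is due to locality alone. Conclusion 4, an instance of Smolyak's principle in optimal recovery, gives this loss a meaning for arbitrary networks.

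## 3 IMAGES: NO WIDTH IS ENOUGH

**Theorem 1** (Loss in two dimensions). *Let $p=2$ and $D\ge14$. For every finite $r$ and every $\epsilon\in(0,1)$, there is a dictionary of two $D\times D$ filters with the following properties:*

1. *$s_\infty\ge cD$.*
2. *$s_r\le1+\epsilon$. Moreover, some code $\mathbf h$ with $\|\mathbf h\|_1\le\epsilon$ satisfies $\mathbf D(\mathbf e_1+\mathbf h)=\mathbf D\mathbf e_2$ on $Q_r$.*
3. *For every margin, the admissible kernels minimizing $\sum_m\|\mathbf D^T\mathbf w_m\|_2^2$ have coherence at least $1-\epsilon$.*

*Consequently, $\sup_{\mathbf d}s_\infty/s_r=\Theta(D)$, with constants independent of $r$.*

These dictionaries have the best possible global guarantee, up to a constant. Yet kernels of the prescribed width do not meet (3) even for $s=2$, and Frobenius weights do not meet it at any width.

The constant $c$ is not optimized, and the effect is already present for small filters. For the size $7\times7$ used by Liu et al. (2019), Appendix B.3 shows that $\sup_{\mathbf d}s_\infty/s_r\ge7$ for every $r$.

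The gap also appears in the actual recovery error.

**Corollary 1** (Training does not remove the gap). *Take the dictionary of Theorem 1.*

1. *Every decoder of margin $r$ has $\ell_\infty$ error at least $(1-\epsilon)/2$ on some code within $\ell_1$ distance $\epsilon$ of a unit spike.*
2. *Let $s<s_\infty/4$ and $B>0$. There are finitely supported analytic kernels and thresholds for which (2), with $\gamma^{(k)}=1$, satisfies*
$$\|\mathbf x^{(k)}-\mathbf x^*\|_1\le2^{-k}sB+2\epsilon$$
*for all $\mathbf x^*$ within $\ell_1$ distance $\epsilon$ of an $s$-sparse code with entries bounded by $B$.*

## 4 SIGNALS: EXPONENTIAL WIDTH RECOVERS HALF

For $p=1$, let $R(D,\Lambda)$ be the least finite margin $r$ such that $s_r\ge s_\infty/\Lambda$ for all dictionaries of filter length $D$, with any number of filters. If there is none, set $R(D,\Lambda)=\infty$.

**Theorem 2** (Loss in one dimension).

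1. *If $1\le\Lambda<2$, then $R(D,\Lambda)=\infty$.*
2. *If $0<\alpha\le1$ and $\Lambda\ge2+\alpha$, then $R(D,\Lambda)\le\exp(C_\alpha D\Lambda^{-2}\log\Lambda)$.*
3. *If $2\le\Lambda\le c\sqrt{D/\log D}$, then $R(D,\Lambda)\ge\exp(cD\Lambda^{-2})$.*

*Two filters suffice for both lower bounds.*

Theorem 2 has three consequences:

- For every $D\ge2$, $\lim_{r\to\infty}\sup_{\mathbf d}s_\infty/s_r=2$.
- For fixed $\Lambda>2$, $R(D,\Lambda)=e^{\Theta(D)}$.
- Kernels of polynomial width lose a worst-case factor $\Omega(\sqrt{D/\log D})$, while kernels of width $D$ lose only $O(\sqrt D)$.

## 5 WHEN LOCAL WEIGHTS ARE ENOUGH

Let $\Phi_r$ be the minimum of $\sum_m\|\mathbf D^T\mathbf w_m\|_2^2$ over admissible kernels of margin $r$. This is the Frobenius surrogate per pixel. Let $\Phi_\infty=\lim_r\Phi_r$.

**Theorem 3** (Locality bounds). *For every dictionary and every finite $r$:*

1. *$\Phi_r\le\big(1+pMD^{p+1}/(D+r)\big)\Phi_\infty$.*
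2. *If the unit impulse equals $\mathbf D\mathbf z$ for a code with $\|\mathbf z\|_1\le U$, then $\mu_r\le\mu_\infty+UD^{1+p/2}/(r+1)$.*

Conclusion 1 needs no conditioning assumption. The surrogate can thus be nearly minimized locally even when the coherence cannot. Conclusion 2 shows that dictionaries requiring very wide kernels must be ill-conditioned, as our examples are.

## 6 CONCLUSIONS AND FUTURE WORK

For each fixed dictionary, finite kernels approach the guarantee of fully connected ALISTA, but not uniformly. A width chosen in advance loses a factor $\Theta(D)$ on images. On signals it loses at least a factor $2$, and a constant loss requires exponential width.

Our results concern noiseless observations. The wide kernels in our examples have large norms and amplify measurement noise, so the sharp width at a given noise level is a natural next question. The case $\Lambda=2$ and the factor $\log\Lambda$ in Theorem 2 also remain open.

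## A PROOF OF PROPOSITION 1

We begin with a standard rank estimate.

**Lemma 1.** *Let $A$ be a real $L\times L$ matrix of rank at most $n$, with unit diagonal and off-diagonal magnitudes at most $\epsilon$. Then $1\le n/L+n\epsilon^2$. If $0<\epsilon\le\epsilon_0<1$, then also*

$$\log L\le C_{\epsilon_0}(1+n\epsilon^2)\log(1/\epsilon).$$

*Proof.* The first claim follows from $L^2=(\operatorname{tr}A)^2\le n\|A\|_F^2\le n(L+L^2\epsilon^2)$.

The entrywise $k$-th power of $A$ has rank at most $n_k=\binom{n+k-1}{k}$. Using $n_kx^k\le(1-x)^{-n}$ at $x=2\epsilon^2/(1+\epsilon^2)$, we obtain

$$n_k\epsilon^{2k}\le\Big(\frac{1+\epsilon^2}{1-\epsilon^2}\Big)^n\Big(\frac{1+\epsilon^2}2\Big)^k .$$

This is at most $1/2$ for some positive integer $k\le C_{\epsilon_0}(1+n\epsilon^2)$. The first claim, applied to that power, gives $L\le2n_k\le\epsilon^{-2k}$. ∎

*Proof of Proposition 1.*

**Conclusion 1.** Taking $\mathbf w_m=\mathbf d_m$ gives $\mu_0\le1$, and monotonicity is clear. For any admissible kernels, consider the principal submatrix of $\mathbf W^T\mathbf D$ indexed by $m\in\{1,2\}$ and $t\in\{0,\dots,4D-1\}^p$. Its size is $2(4D)^p$. Its rank is at most $(5D)^p$, because the corresponding columns of $\mathbf D$ are supported in a cube of side $5D$. Lemma 1 gives $\mu_r^2\ge\frac7{32}(5D)^{-p}$.

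**Conclusion 2.** For finite $r$, each kernel $\mathbf w_m$ solves a separate finite linear program. By linear programming duality, the reciprocal of its value is the least $\ell_1$ norm of a representation of $\mathbf d_m$ on $Q_r$ by the other columns of $\mathbf D$. Minimizing over $m$ gives (4).

For $r=\infty$, a feasible code is feasible for every finite $r$, so its norm is at least $2s_\infty$. Conversely, the minimizers for finite $r$ have norm at most $2s_\infty$. A subsequence is pinned in one channel and converges pointwise. Each equation of $\mathbf D\mathbf y=0$ has finitely many terms, so the limit is feasible. Its norm is at most $2s_\infty$ by Fatou's lemma.

**Conclusion 3.** If $N\ge2(D+r)$, periodizing kernels of margin $r$ preserves their correlations with the filters. Hence $\limsup_N\tilde\mu(\mathbf D^N_{\rm cir})\le\mu_\infty$.

Now let $\mathbf y$ minimize (4) for $r=\infty$, pinned in channel $m$. Its periodization $\mathbf y^N$ is a null vector of $\mathbf D^N_{\rm cir}$, with $\|\mathbf y^N\|_1\le2s_\infty$ and $\mathbf y_m^N(0)\to1$. For an optimal matrix $\mathbf W$, row $(m,0)$ of $\mathbf W^T\mathbf D^N_{\rm cir}\mathbf y^N=0$ gives

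$$|\mathbf y^N_m(0)|\le\tilde\mu(\mathbf D^N_{\rm cir})\big(2s_\infty-|\mathbf y^N_m(0)|\big).$$

Thus $\liminf_N\tilde\mu(\mathbf D^N_{\rm cir})\ge1/(2s_\infty-1)=\mu_\infty$.

**Conclusion 4.** If $\mathbf y$ minimizes (4), the codes $\pm\mathbf y/(2s_r)$ give the same observation on $Q_r$. This proves the lower bound. For optimal kernels, every entry of $(1+\mu_r)^{-1}\mathbf W^T\mathbf D-\mathbf I$ has magnitude at most $\mu_r/(1+\mu_r)=1/(2s_r)$. So $\Delta=(1+\mu_r)^{-1}\mathbf W^T$ attains the bound. ∎

## B PROOF OF THEOREM 1

Hats denote Fourier transforms. Integrals without limits are taken over the torus with normalized measure.

### B.1 REDUCTION TO A LINEAR RECURRENCE

All our examples consist of two filters $g+\delta f$ and $g-\delta f$, up to normalization. For a code $\mathbf y$, put $u=\mathbf y_1+\mathbf y_2$ and $v=\mathbf y_1-\mathbf y_2$. Before normalization,

$$\mathbf D\mathbf y=g*u+\delta f*v,\qquad\|u\|_1,\|v\|_1\le\|\mathbf y\|_1,\qquad2|\mathbf y_m(0)|\le|u(0)|+|v(0)|.\tag{6}$$

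Suppose $g*E=f$ on $Q_r$ and $\delta\|E\|_1<1$. Put $\mathbf h=(-\delta E,-\delta E)$ and $\mathbf y=\mathbf e_1+\mathbf h-\mathbf e_2$. By (6),

$$\mathbf D\mathbf y=0\text{ on }Q_r,\qquad\frac{\|\mathbf y\|_1}{2|\mathbf y_1(0)|}\le\frac{1+\delta\|E\|_1}{1-\delta\|E\|_1}.\tag{7}$$

**Lemma 2.** *Let $g,f$ be nonzero, orthogonal and supported on $Q_0$, and let $\tau>0$. Suppose a bounded sequence $\phi$ satisfies*

$$\langle\phi,g(\cdot-t)\rangle=0\ \ \forall t,\qquad\langle\phi,f\rangle=1,\qquad|\langle\phi,f(\cdot-t)\rangle|\le\tau\ \ \forall t\ne0.$$

*Let $\mathbf d_1,\mathbf d_2$ be the normalizations of $g\pm\delta f$. Then $\liminf_{\delta\downarrow0}s_\infty\ge1+1/\tau$. Given $r$ and $\epsilon$, Conclusions 2 and 3 of Theorem 1 hold for all small $\delta>0$.*

*Proof.* The two filters have equal norms, so normalization does not change the solutions of $\mathbf D\mathbf y=0$ on any set.

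**Step 1: Global null vectors are large.** Let $\mathbf y\in\ell_1$ be pinned, with $\mathbf D\mathbf y=0$. Pairing (6) with $\phi$ gives $\sum_tv(t)\langle\phi,f(\cdot-t)\rangle=0$. Hence $|v(0)|\le\tau(\|v\|_1-|v(0)|)$, and so

$$|v(0)|\le\frac{\tau}{1+\tau}\|\mathbf y\|_1.$$

We also have $\hat g\hat u=-\delta\hat f\hat v$, which gives

$$|u(0)|\le\int|\hat u|\le\|\mathbf y\|_1\int\min\{1,\delta|\hat f|/|\hat g|\}.$$

Since $\hat g\ne0$ almost everywhere, the last integral tends to zero with $\delta$. By (6), $2\le(\frac\tau{1+\tau}+o(1))\|\mathbf y\|_1$, uniformly in $\mathbf y$. Now apply (4).

**Step 2: A local null vector is small.** No nonzero finitely supported sequence is orthogonal to all translates of $g$, since a product of nonzero Laurent polynomials is nonzero. The restrictions of these translates therefore span $\mathbb R^{Q_r}$. So $g*E=f$ on $Q_r$ for some finitely supported $E$ independent of $\delta$. Conclusion 2 follows from (7) and (4).

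**Step 3: Frobenius weights.** Let $S=\sum_m|\hat{\mathbf d}_m|^2$. For any margin, the minimizing kernel $\mathbf w_1$ satisfies

$$\int S|\hat{\mathbf w}_1|^2=\|\mathbf D^T\mathbf w_1\|_2^2\le\|\mathbf D^T\mathbf d_1\|_2^2\le2\|\mathbf d_1\|_1^2\le2D^p.$$

By Cauchy–Schwarz,

$$|1-\langle\mathbf w_1,\mathbf d_2\rangle|^2\le2D^p\int\frac{|\hat{\mathbf d}_1-\hat{\mathbf d}_2|^2}S=2D^p\int\frac{2\delta^2|\hat f|^2}{|\hat g|^2+\delta^2|\hat f|^2}.$$

The right side is independent of the margin and tends to zero with $\delta$. ∎

### B.2 A RECURRENCE WITH A SHARPLY PEAKED SOLUTION

We will apply Lemma 2 with $\tau=O(1/D)$. The sequence $\phi$ will be the Fourier transform of a measure on $O(D)$ algebraic curves. Their curvature controls the high frequencies, and their positions, given by the next lemma, control the low frequencies.

**Lemma 3.** *Let $q$ be an odd prime and $T(x)=2\operatorname{dist}(x,\mathbb Z)$. Define*

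$$\zeta_j=\exp\Big(2\pi i\,\frac{j+T(j^2/q)}q\Big),\qquad a(k)=\frac1q\sum_{j=0}^{q-1}\zeta_j^k.$$

*Then $|a(k)|\le8\sqrt{|k|}/q$ for every integer $k\neq0$.*

*Proof.* Since $|a(-k)|=|a(k)|\le1$, we may assume $1\le k\le q^2$. Put $\lambda=k/q$ and expand $e^{2\pi i\lambda T(x)}=\sum_lc_le^{2\pi ilx}$. Parseval's identity, for this function and its derivative, gives $\sum|c_l|^2=1$ and $\sum l^2|c_l|^2=4\lambda^2$. By Cauchy–Schwarz,

$$\sum_{l\ne0}|c_l|\le\Big(8\lambda^2\sum_{l\ne0}\frac1{l^2+4\lambda^2}\Big)^{1/2}\le\sqrt{4\pi\lambda}\le4\sqrt\lambda,\qquad\sum_{l\in q\mathbb Z\setminus\{0\}}|c_l|\le\frac{2\pi\lambda}{\sqrt3\,q}\le\frac{4\lambda}q.$$

Now

$$a(k)=\sum_lc_l\cdot\frac1q\sum_{j=0}^{q-1}e^{2\pi i(kj+lj^2)/q}.$$

The term $l=0$ vanishes. Indeed, its inner sum is zero unless $\lambda$ is a nonzero integer, and in that case $c_0=\int_0^1e^{2\pi i\lambda x}dx=0$. If $q\nmid l$, the inner sum is a quadratic Gauss sum of modulus $\sqrt q$. Since $\lambda/q\le1$,

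$$|a(k)|\le4\sqrt{\lambda/q}+4\lambda/q\le8\sqrt k/q.\qquad∎$$

*Proof of Theorem 1.* By Bertrand's postulate, there is an odd prime $q$ with $D/10\le q\le(D-2)/4$.

**Step 1: The curves.** Define a smooth real function $\psi$ by $e^{i\psi(x)}=(2e^{ix}-1)/(2-e^{ix})$. Then

$$\psi'(x)=\frac3{5-4\cos x},\qquad\psi''(x)=\frac{-12\sin x}{(5-4\cos x)^2}.$$

Let $\Psi(x)=\psi(x)$ where $|\sin x|\ge|\cos x|$, and $\Psi(x)=\psi(x+\pi/2)$ elsewhere. This splits $[\pi/4,9\pi/4]$ into four intervals, inside each of which $|\Psi''|\ge1/10$. Set

$$I(j,k)=\frac1{2\pi}\int_{\pi/4}^{9\pi/4}e^{i(jx+k\Psi(x))}dx.$$

Van der Corput's lemma states that $|\int_Je^{i\varphi}|\le8\lambda^{-1/2}$ if $\varphi$ is smooth and real with $|\varphi''|\ge\lambda$ on an interval $J$ (Stein, 1993, Ch. VIII, Proposition 2). Hence $|I(j,k)|\le17|k|^{-1/2}$ for $k\ne0$. Also $I(0,0)=1$, and $I(j,0)=0$ for $j\ne0$.

Define $\phi(j,k)=\operatorname{Re}\big(a(k)I(j,k)\big)$. By Lemma 3,

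$$\phi(0)=1,\qquad|\phi(t)|\le136/q\quad\forall t\ne0.$$

**Step 2: The recurrence.** The number $a(k)I(j,k)$ is the average of $z_1^jz_2^k$ over the points $(z_1,z_2)=(e^{ix},\zeta_le^{i\Psi(x)})$. All these points are zeros of

$$G=\prod_{l=0}^{q-1}\big[(2-z_1)z_2-\zeta_l(2z_1-1)\big]\big[(2-iz_1)z_2-\zeta_l(2iz_1-1)\big].$$

Let $\bar G$ be the polynomial with conjugated coefficients, and let $g$ be the coefficient array of $z_1G\bar G$. Then $g$ is real and nonzero, and $g(0)=0$. Its degree in each variable is at most $4q+1\le D-1$.

The product $\langle\phi,g(\cdot-t)\rangle$ is the real part of the average of $z_1^{t_1+1}z_2^{t_2}G\bar G$ over the same points. It is therefore zero for all $t$.

**Step 3: The dictionary.** Apply Lemma 2 with $f$ the unit impulse and $\tau=136/q$. This gives all three conclusions. The matching bound $s_\infty/s_r\le CD$ comes from Proposition 1. ∎

### B.3 A $7\times7$ EXAMPLE

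Let $g$ be the coefficient array of

$$(1-z_1)(1-z_2)(1-z_1z_2)(z_1-z_2)(1-z_1z_2^2)(1-z_1^2z_2),$$

a product of the kind used in discrete tomography (Katz, 1978). It has size $7\times7$, and $g(0)=0$. Let $\phi$ be the average of the indicators of the six lines $\mathbb Zv$, where

$$v\in\{(1,0),(0,1),(1,1),(1,-1),(1,2),(2,1)\}.$$

Each indicator is annihilated by one factor, and the lines meet only at the origin. Lemma 2, with $f$ the unit impulse and $\tau=1/6$, gives $\sup_{\mathbf d}s_\infty/s_r\ge7$.

### B.4 PROOF OF COROLLARY 1

A decoder of margin $r$ returns the same values at the origin for $\mathbf e_1+\mathbf h$ and $\mathbf e_2$. In channel 1, the true values differ by at least $1-\epsilon$. This proves Conclusion 1.

For Conclusion 2, choose a finite $r'$ with $s_{r'}\ge4s$. Optimal kernels of margin $r'$ have coherence $\mu\le1/s_{r'}\le1/(4s)$. Set $\sigma_k=2^{-k}sB+2\epsilon$ and $\theta^{(k)}=\mu\sigma_k$.

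The bound $\|\mathbf x^{(k)}-\mathbf x^*\|_1\le\sigma_k$ holds for $k=0$. If it holds for $k$, the argument of the thresholding in (2) differs from $\mathbf x^*$ by at most $\theta^{(k)}$ in each coordinate $i$. Consequently,

$$|x_i^{(k+1)}-x_i^*|\le\min\{2\theta^{(k)},|x_i^*|\}.$$

Use the first bound on the support of the sparse approximant and the second elsewhere. The new error is at most $2s\mu\sigma_k+\epsilon\le\sigma_{k+1}$. ∎

## C PROOF OF THEOREM 2

### C.1 PROOF OF CONCLUSION 1

Apply Lemma 2 with $g=(1,-1)$, $f=(1,1)$, $\phi\equiv1/2$ and $\tau=1$. For each $r$, as $\delta\to0$ we have $s_r\to1$ and $\liminf s_\infty\ge2$. ∎

### C.2 PROOF OF CONCLUSION 2

Suppose a dictionary has $s_\infty>\Lambda s_r$. We show that $r+1$ is at most the stated bound. Choose a finite $r'$ with $s_{r'}>\Lambda s_r$, and let $\Delta$ be the linear decoder attaining (5) at margin $r'$. Let $\mathbf y$ minimize (4) at margin $r$, with $\mathbf y_m(0)=1$.

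**Step 1: Truncated shifts are visible only at the boundary.** For $0\le j\le r$, let $\mathbf y^j$ equal $\mathbf y(\cdot-j)$ on $[0,r]$ and zero elsewhere, in every channel. For $D-1\le x\le r$, we have $(\mathbf D\mathbf y^j)(x)=(\mathbf D\mathbf y)(x-j)=0$. Thus every $\mathbf D\mathbf y^j$ is supported on

$$[0,D-2]\cup[r+1,r+D-1].$$

The matrix $A_{ij}=\Delta(\mathbf D\mathbf y^j)_m(i)$, $0\le i,j\le r$, therefore has rank at most $2D$. By (5),

$$|A_{ij}-\mathbf y_m(i-j)|\le\frac{\|\mathbf y\|_1}{2s_{r'}}\le\frac1\Lambda.\tag{8}$$

**Step 2: A submatrix is close to the identity.** Since $\|\mathbf y\|_1\le2s_\infty/\Lambda$, at most $4s_\infty/\alpha$ integers $t$ satisfy $|\mathbf y_m(t)|>\alpha/(2\Lambda)$. Zero is one of them. Greedy selection gives

$$L\ge\frac{\alpha(r+1)}{8s_\infty}$$

indices in $[0,r]$ such that $|\mathbf y_m(i-j)|\le\alpha/(2\Lambda)$ for all distinct selected $i,j$.

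Restrict $A$ to these indices and divide each row by its diagonal entry. By (8), the off-diagonal magnitudes are then at most $\epsilon=(1+\alpha/2)/(\Lambda-1)$. This number satisfies

$$\frac1\Lambda\le\epsilon\le\frac3\Lambda,\qquad\epsilon\le\frac{1+\alpha/2}{1+\alpha}<1.$$

**Step 3: Applying the rank bound.** Lemma 1 gives

$$\log(r+1)\le\log(8s_\infty/\alpha)+C_\alpha(1+D/\Lambda^2)\log\Lambda.$$

We have $2<\Lambda<s_\infty\le C\sqrt D$ and $\log\sqrt D\le\log\Lambda+D/\Lambda^2$. After increasing $C_\alpha$, the right side is at most $C_\alpha D\Lambda^{-2}\log\Lambda$. ∎

### C.3 PROOF OF CONCLUSION 3

Set $q=\lfloor(D-1)/2\rfloor$, $n=2q$, $\tau=1/(33\Lambda)$ and $H=e^{q\tau^2/2}/8$. If $c$ is small enough, the hypothesis on $\Lambda$ ensures that $D$ is large, $\tau\ge1/D$ and $H\ge D^{12}$. Define

$$\rho=\tau^{1/H},\qquad\kappa=n(1-\rho^2),\qquad\delta=H^{-1/2},\qquad r=\lceil H^{1/3}\rceil.$$

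Then $\kappa\le2D\log D/H\le D^2/H$, and hence

$$\max\{\delta,\ \kappa/\delta,\ 2\kappa n^2\}\le\tau,\qquad\delta(D+r)\le1/3.\tag{9}$$

**Step 1: Choosing frequencies.** Draw independent uniform angles $\omega_1,\dots,\omega_q$, and let $\xi_1,\dots,\xi_n$ list the numbers $e^{\pm i\omega_j}$. By Hoeffding's inequality and a union bound,

$$\Big|\frac1n\sum_j\xi_j^k\Big|\le\tau\qquad(1\le k\le H),$$

except with probability $2He^{-q\tau^2/2}=1/4$. For $j\ne l$, the product $\xi_j\bar\xi_l$ is uniform on the circle. So $|1-\xi_j\bar\xi_l|\ge n^{-2}$ for all $j\ne l$, except with probability at most $\binom n2n^{-2}/2\le1/4$. Fix angles with both properties.

**Step 2: The filters.** Let $E(k)=\frac1n\sum_j(\rho\xi_j)^k$ for $k\ge0$, and $E(k)=0$ for $k<0$. This sequence is real and summable, with $E(0)=1$. Moreover, $|E(k)|\le\tau$ for all $k\ge1$, by Step 1 when $k\le H$ and by the choice of $\rho$ otherwise.

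Let $g$ be the coefficient sequence of $\prod_j(1-\rho\xi_jz)$, and let $f=g*E$. The generating function of $E$ is $\frac1n\sum_j(1-\rho\xi_jz)^{-1}$, so $f$ is supported on $[0,n-1]$. On that interval $f$ equals $g*(E1_{[0,n-1]})$, so $\|f\|_2\le n\|g\|_2$. We take the filters $g\pm\delta f$ and normalize them in Step 5.

**Step 3: A local null vector is small.** The truncation $E'=E1_{[0,D-1+r]}$ satisfies $g*E'=f$ on $Q_r$ and $\|E'\|_1\le D+r$. By (7) and (9), there is a pinned code of norm at most $4$ whose observation vanishes on $Q_r$.

**Step 4: Global null vectors are large.** Let $\mathbf y\in\ell_1$ be pinned, with $\mathbf D\mathbf y=0$. Since $\hat g$ has no zeros, (6) gives $u=-\delta E*v$. In particular, $|u(0)|\le\tau\|\mathbf y\|_1$.

Let $\Gamma(t)=\sum_kE(k)E(k+t)$, which is even in $t$. For $t\ge0$,

$$\Gamma(t)=\frac1{n^2}\sum_{j,l}\frac{(\rho\xi_j)^t}{1-\rho^2\xi_j\bar\xi_l}.$$

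The terms with $j=l$ contribute $E(t)/\kappa$. For $j\ne l$, we have $|1-\rho^2\xi_j\bar\xi_l|\ge\frac12|1-\xi_j\bar\xi_l|\ge1/(2n^2)$. By (9), $|\kappa\Gamma(t)-E(|t|)|\le\tau$ for all $t$. Thus $\kappa\Gamma$ is within $2\tau$ of the unit impulse in every coordinate.

Since $\langle E,u\rangle=-\delta\langle\Gamma,v\rangle$, we obtain

$$|v(0)|\le2\tau\|v\|_1+\frac\kappa\delta\|u\|_1\le3\tau\|\mathbf y\|_1.$$

By (6), $\|\mathbf y\|_1\ge1/(2\tau)$.

**Step 5: Normalization.** Because $\delta n\le1/3$, the norms of $g+\delta f$ and $g-\delta f$ differ by a factor of at most $2$. Normalizing the filters therefore changes each ratio $\|\mathbf y\|_1/|\mathbf y_m(0)|$ by at most that factor. By (4),

$$s_r\le4,\qquad s_\infty\ge\frac1{8\tau}>4\Lambda.$$

Hence $R(D,\Lambda)>H^{1/3}\ge\exp(cD\Lambda^{-2})$. ∎

## D PROOF OF THEOREM 3

**Conclusion 1.** We adapt the trace argument for least-squares inverse filters (Claerbout & Robinson, 1964). Define

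$$\ell_m(r)=\max\Big\{\frac{\langle\mathbf w,\mathbf d_m\rangle^2}{\|\mathbf D^T\mathbf w\|_2^2}:\ \mathbf w\ne0\text{ supported on }Q_r\Big\}.$$

Then $\Phi_r=\sum_m1/\ell_m(r)$, and each $\ell_m(r)$ is nondecreasing in $r$. Taking $\mathbf w=\mathbf d_m$ gives $\ell_m(r)\ge1/(MD^p)$. With $S=\sum_m|\hat{\mathbf d}_m|^2$, Cauchy–Schwarz gives $\ell_m(r)\le\int|\hat{\mathbf d}_m|^2/S$. The limits therefore satisfy $\sum_m\ell_m(\infty)\le1$.

Let $J=\{0,\dots,r\}^p$, and let $P$ be the orthogonal projection onto $\mathbf D^T\mathbb R^J$. Its rank is $(r+1)^p$, since $\mathbf D^T$ is injective on finitely supported sequences. Its diagonal entry at $(m,t)$ vanishes unless $t\in\{1-D,\dots,r\}^p$. For such $t$ we have $J-t\subset Q_r$, so this entry is at most $\ell_m(r)$. Taking the trace,

$$\sum_m\ell_m(r)\ge\Big(\frac{r+1}{D+r}\Big)^p\ge1-\frac{pD}{D+r}.$$

Thus $\ell_m(\infty)-\ell_m(r)\le pD/(D+r)$ for each $m$. It follows that $\ell_m(\infty)/\ell_m(r)\le1+pMD^{p+1}/(D+r)$, which proves the claim.

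**Conclusion 2.** Take optimal kernels of any finite margin $r'$. Every entry of $\mathbf D^T\mathbf w_m$ has magnitude at most $1$. Pairing $\mathbf w_m$ with translates of $\mathbf D\mathbf z$ gives $\|\mathbf w_m\|_\infty\le U$.

Let $\chi(x)=\max\{0,1-\operatorname{dist}_\infty(x,Q_0)/(r+1)\}$. The kernels $\chi\mathbf w_m$ are admissible and have margin $r$. Since $\chi$ varies by at most $D/(r+1)$ on $t+Q_0$,

$$\big|\langle\chi\mathbf w_m,\mathbf d_{m'}(\cdot-t)\rangle-\chi(t)\langle\mathbf w_m,\mathbf d_{m'}(\cdot-t)\rangle\big|\le\frac{UD\|\mathbf d_{m'}\|_1}{r+1}\le\frac{UD^{1+p/2}}{r+1}.$$

Hence $\mu_r\le\mu_{r'}+UD^{1+p/2}/(r+1)$. Letting $r'\to\infty$ completes the proof. ∎
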